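# LIMITS OF TUNING THE PROBABILITY LEVEL IN THE CVaR RELAXATION OF SECOND ORDER DOMINANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Xue, Shi and Sun relax the second order stochastic dominance (SSD) constraints of a portfolio problem to one Conditional Value at Risk (CVaR) constraint, whose probability level $\beta$ is left to be chosen from data. Three limits of this model are proved. First, if the benchmark has range $R$, the relaxed constraint permits an SSD violation of at most $(1-\beta)R/4$, and the constant is sharp. The sharp bound for a given variance and the exact worst case for symmetric log-concave benchmarks are also found. Second, for any max-affine circuit and any sufficiently long benchmark sample without ties, there are assets whose optimal weights follow that circuit as $\beta$ varies. Consequently the solution path can have exponentially many pieces, and it is strongly NP-hard to decide whether the exact solution at some level beats the SSD portfolio on test data. Third, for returns in $[0,1]$, a return tolerance $\varepsilon\le 1/2$ and a constraint tolerance $\delta\le\varepsilon$, the worst-case number of portfolios whose mixtures serve all levels is $\Theta(\min\{1/\varepsilon,\sqrt{\ln(2\varepsilon/\delta)/\varepsilon}\})$.

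*2020 Mathematics Subject Classification.* 91G10; 90C15; 90C31; 90C60.

*Key words and phrases.* Portfolio selection, second order dominance, CVaR approximation, solution path, lower bounds.

## 1. Introduction.

An SSD constraint asks that every risk-averse investor weakly prefer a portfolio to a benchmark. Optimization under such constraints goes back to Dentcheva and Ruszczyński [3]. The requirement is demanding, and several relaxations have been studied. Lizyayev and Ruszczyński [9] allow a uniform slack in the shortfall inequalities. Dentcheva and Yi [4] identify the least such slack with the transportation distance to the set of dominating distributions. Light [8] treats multivariate relaxations.

Xue, Shi and Sun [18] draw the shortfall threshold from the benchmark distribution and constrain the CVaR, at level $\beta$, of the resulting excess shortfall. Their approach builds on Anderson, Xu and Zhang [2], who compare CVaR with a supremum under a consistent tail condition. The convergence theorem in [18] gives no rate in $\beta$. The experiments there suggest that risk stays close to that of the SSD portfolio and that a suitable level performs better, while the best level changes with the data. This leaves open what a given level guarantees and how hard it is to search over levels.

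The contributions of the present paper are the following. None uses a constraint qualification.

- The SSD violation permitted at level $\beta$ is bounded in terms of the benchmark alone. The bounds are sharp for a given range and for a given variance, and exact for every symmetric log-concave benchmark (Theorem 3.1 and Corollary 3.2).

- For any sufficiently long benchmark sample without ties, assets can be chosen so that the solution path reproduces a prescribed max-affine circuit (Theorem 4.1). The path can be exponentially long on any fixed interval of levels. Selecting the best exact solution on that interval is strongly NP-hard, both for test return and for in-sample variance (Corollary 4.2 and Theorem 4.3).

- For returns in $[0,1]$ and tolerances $0\le\delta\le\varepsilon\le1/2$, the worst-case number of portfolios needed to approximate the whole path by mixtures is determined up to constant factors. It is of order $\varepsilon^{-1/2}$ when $\delta=\varepsilon$ and of order $\varepsilon^{-1}$ when $\delta=0$ (Theorem 4.4).

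The closest earlier results concern other parametric problems, and they relate to this paper in two ways.

1) Exponential paths are known for parametric linear programs [12, 1], support vector machines [6] and the Lasso [10]. Bilevel linear programming is NP-hard with one upper-level variable [16]. The simulation of a circuit by a linear program [5], composed sawtooth maps [17] and the decoding of many bits from one scalar [16] are existing ideas. What is added here is their realization by the level $\beta$ alone, on the simplex, for an arbitrary benchmark without ties. The hardness proof needs only polynomially bounded integer returns.

2) A bounded concave efficient frontier can be interpolated within $\varepsilon$ from $O(\varepsilon^{-1/2})$ points on any compact interior interval [15]. The same order holds for concavely parameterized problems [7]. The optimal value need not be concave in $\beta$, and with exact feasibility that order fails on every interval of levels. The matching upper bound rests on a weighted three-point inequality that replaces concavity.

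Section 2 recalls the model and describes a family of markets on which it is explicit. Section 3 bounds the violation of dominance. Section 4 treats the exact and approximate solution paths, and Section 5 concludes.

## 2. The CVaR-SSD relaxation.

For an integrable random variable $Z$, let $G_Z(\eta)=\mathbb E(\eta-Z)_+$. Given an integrable return $X$ and an integrable benchmark $Y$, put
$$h_X=G_X-G_Y,\qquad \operatorname{viol}(X)=\sup_{\eta\in\mathbb R}h_X(\eta).$$
The function $h_X$ is bounded and vanishes at $-\infty$. Hence $\operatorname{viol}(X)\ge0$, with equality exactly when $X$ dominates $Y$ in second order.

Throughout, $\beta\in[0,1)$ and $q=1-\beta$. Let $H_X(u)=\sup\{t:P(h_X(Y)\ge t)\ge u\}$. The CVaR of $h_X(Y)$ at level $\beta$ is
$$C(X,q)=\min_{\zeta}\Big\{\zeta+\frac1q\,\mathbb E\big(h_X(Y)-\zeta\big)_+\Big\}=\frac1q\int_0^qH_X(u)\,du. \tag{1}$$
The minimum is attained at $\zeta=H_X(q)$. CVaR is monotone and sublinear, and it is at least the conditional mean on any event of probability $q$; see [14]. The relaxed constraint is $C(X,q)\le0$.

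A *market* consists of $N$ equally likely return vectors $\xi_1,\dots,\xi_N\in\mathbb R^n$ and a benchmark portfolio $\bar x$ in the unit simplex $X_0$. Write $y_j=\bar x^T\xi_j$. For $x\in X_0$, let $\mu(x)$, $h_x$, $H_x$ and $C(x,q)$ denote the mean and the above quantities for the return $x^T\xi$. The model of [18] is
$$v(q)=\max\{\mu(x):\ C(x,q)\le0,\ x\in X_0\}. \tag{2}$$
The function $C$ is continuous, convex in $x$ and nonincreasing in $q$, and $\bar x$ is always feasible. For $q\le1/N$ the constraint is $\max_jh_x(y_j)\le0$, and a solution is called an *SSD portfolio*.

**Example 1.** Let $\beta=0.9$. Let $Y$ be $0$ with probability $0.05$ and $1$ otherwise, and let $X$ be $-2$ with probability $0.01$ and $2$ otherwise. Then $h_X(0)=0.02$ and $h_X(1)=-0.02$, so $C(X,0.1)=0$ while $\operatorname{viol}(X)=0.02$. By Corollary 3.2, the supremum of the permitted violations is $0.025$.

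All constructions in Section 4 use the following lemma.

**Lemma 2.1.** *Let $y_1<\dots<y_N$, $P\ge1$ and $N\ge2P+2$. Let $\ell_1,\dots,\ell_P,b,f$ be linear functions on $\mathbb R^n$ that vanish at a vertex $\bar x$ of $X_0$ and satisfy $0\le b\le f$ on $X_0$. Put*
$$w_0=0,\quad w_{2p-1}=\ell_p,\ \ w_{2p}=0\ \ (1\le p\le P),\quad w_j=-b\ \ (2P<j<N),\quad w_N=-f.$$
*Define a market by*
$$x^T\xi_j=y_j+\rho\,\big(w_{j-1}(x)-w_j(x)\big),\qquad x\in X_0, \tag{3}$$
*where $\rho>0$ is such that $|x^T\xi_j-y_j|\le\min_i(y_{i+1}-y_i)$ for all $x\in X_0$ and all $j$. Let $\theta(\beta)=\frac12(qN-2P-1)_+$. Then $\mu(x)=\mu(\bar x)+\rho f(x)/N$, and (2) has the same feasible points and solutions as*
$$\max\Big\{f(x):\ \sum_{p}\ell_p(x)_+\le\theta(\beta)\,b(x),\ x\in X_0\Big\}. \tag{4}$$
*If $qN\ge2P+1$, then*
$$C(x,q)=\frac{2\rho}{qN^2}\Big(\sum_p\ell_p(x)_+-\theta(\beta)\,b(x)\Big). \tag{5}$$

**Proof.** The formula for $\mu$ follows by telescoping. By the choice of $\rho$, $x^T\xi_i\le y_j$ for $i<j$ and $x^T\xi_i\ge y_j$ for $i>j$. Therefore
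$$Nh_x(y_j)=\sum_{i<j}(y_i-x^T\xi_i)+(y_j-x^T\xi_j)_+=\rho\max\{w_{j-1}(x),w_j(x)\}.$$
These maxima consist of two copies of each $\ell_p(x)_+$, one zero, and $N-2P-1$ copies of $-b(x)\le0$. This gives (5). If $qN<2P+1$, then $C(x,q)$ is an average of nonnegative values with positive weight on the largest. It is then nonpositive exactly when every $\ell_p(x)_+$ vanishes. □

A *window* is a fixed interval $[\beta_-,\beta_+]$ with rational endpoints $0<\beta_-<\beta_+<1$, such as $[0.7,0.9]$. Suppose that
$$(1-\beta_+)N\ge2P+1,\qquad(\beta_+-\beta_-)N\ge4. \tag{6}$$
Then $N\ge2P+2$ and (5) holds on the window. Moreover, $\theta$ maps the window onto an interval of length at least $2$, which contains $[t_0,t_0+1]$ for some integer $0\le t_0<N/2$.

## 3. Sharp bounds on the violation of dominance.

Let $Q$ be the quantile function of $Y$. For $0\le\alpha\le1-q$, define
$$\gamma(\alpha)=\frac1{2q}\int_\alpha^{\alpha+q}\!\!\int_\alpha^{\alpha+q}|Q(u)-Q(r)|\,du\,dr .$$
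The worst violation permitted at level $\beta$ is
$$V(Y,\beta)=\sup\{\operatorname{viol}(X):\ X\text{ integrable},\ C(X,q)\le0\}.$$

**Theorem 3.1.** *For all integrable $X$ and $Y$,*
$$\operatorname{viol}(X)\le C(X,q)+\sup_\alpha\gamma(\alpha).$$
*Moreover, $\gamma(0)\le V(Y,\beta)\le\sup_\alpha\gamma(\alpha)$.*

**Proof.** Let $L_Z(s)$ be the integral over $[0,s]$ of the quantile function of $Z$. By conjugate duality [13],
$$G_Z(\eta)=\max_{0\le s\le1}\{s\eta-L_Z(s)\},$$
and the maximum is attained at $s$ whenever $\eta$ is an $s$-quantile of $Z$.

Fix $\eta_0$, let $s$ attain this maximum for $G_X(\eta_0)$, and put $\Delta=L_Y(s)-L_X(s)$. Then $h_X(\eta_0)\le\Delta$. For $0<u<1$, we have $G_X(Q(u))\ge sQ(u)-L_X(s)$ and $G_Y(Q(u))=uQ(u)-L_Y(u)$. Hence
$$h_X(Q(u))\ge\Delta-\int_s^u\big(Q(u)-Q(r)\big)\,dr. \tag{7}$$
Choose $I=[\alpha,\alpha+q]\subset[0,1]$ containing $s$, and integrate over $u\in I$. The last term becomes the integral of $|Q(u)-Q(r)|$ over the pairs in $I^2$ with $r$ between $s$ and $u$. This set contains at most one of $(u,r)$ and $(r,u)$ when $u\ne r$, so the integral is at most $q\gamma(\alpha)$. Thus
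$$C(X,q)\ge\frac1q\int_Ih_X(Q(u))\,du\ge h_X(\eta_0)-\gamma(\alpha),$$
which proves both upper bounds.

For the lower bound, assume $\gamma(0)>0$ and take $0<c<\gamma(0)$. Let $X$ equal $-c/s$ with probability $s$ and $M$ otherwise. Then
$$c+s\eta\le G_X(\eta)\le c+s|\eta|+(\eta-M)_+ .$$
The function $G_Y(Q(u))=\int_0^u(Q(u)-Q(r))\,dr$ is nondecreasing in $u$, so the CVaR of $-G_Y(Y)$ is $-\gamma(0)$. It follows that
$$C(X,q)\le c-\gamma(0)+\frac{s\,\mathbb E|Y|+\mathbb E(Y-M)_+}{q}<0$$
for small $s$ and large $M$. Also $h_X(Q(s))\ge c+L_Y(s)\to c$ as $s\downarrow0$. Letting $c\uparrow\gamma(0)$ completes the proof. □

For large $M$ the return just constructed has a higher mean than $Y$. It is therefore the optimal choice under the relaxed constraint among all mixtures of $X$ and $Y$.

**Corollary 3.2.** *(i) If $Y$ lies in an interval of length $R$, then $V(Y,\beta)\le(1-\beta)R/4$.*

*(ii) If $Y$ has standard deviation $\sigma$, then*
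$$V(Y,\beta)\le\frac{\sigma}{1+\sqrt\beta}\sqrt{\frac{(1-\sqrt\beta)(1+3\sqrt\beta)}{3}}.$$
*For every $\beta$, each of these two bounds is attained by a nonconstant benchmark.*

*(iii) If $Y$ has a symmetric log-concave density, then $V(Y,\beta)=\gamma(0)$.*

**Proof.** By Fubini's theorem, $\gamma(\alpha)=\int k_\alpha\,dQ$, where
$$k_\alpha(r)=(r-\alpha)_+(\alpha+q-r)_+/q .$$

(i) This follows from $k_\alpha\le q/4$. If $Y$ is $0$ with probability $q/2$ and $R$ otherwise, then $\gamma(0)=qR/4$.

(ii) We use Moriguti's method [11]. Let $\hat k_\alpha$ be the least concave majorant of $k_\alpha$ on $[0,1]$. It is Lipschitz and vanishes at both ends, so
$$\gamma(\alpha)\le\int\hat k_\alpha\,dQ=-\int_0^1\hat k_\alpha'(r)\big(Q(r)-\mathbb EY\big)\,dr\le\sigma\|\hat k_\alpha'\|_2. \tag{8}$$
Define $c\in(0,1]$ by $\alpha=q(1-c)^2/(4c)$. To the left of its maximum, $\hat k_\alpha$ has slope $c$ up to the point $q(1-c^2)/(4c)$ and then agrees with $k_\alpha$. This part contributes
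$$\psi(\alpha)=\frac{q(1-c^2)c}{4}+\frac{qc^3}{6}=\frac{q(3c-c^3)}{12}$$
to $\|\hat k'_\alpha\|_2^2$. By symmetry, the other part contributes $\psi(\beta-\alpha)$.

Since $\psi'(\alpha)=-c^2$ increases with $\alpha$, the function $\psi$ is convex. The sum is therefore at most $\psi(0)+\psi(\beta)$. Substituting $c=1$ and $c=(1-\sqrt\beta)/(1+\sqrt\beta)$ gives
$$\psi(0)+\psi(\beta)=\frac{(1-\sqrt\beta)(1+3\sqrt\beta)}{3(1+\sqrt\beta)^2}.$$
For $Q=-\hat k_0'$, the measure $dQ$ is carried by $\{\hat k_0=k_0\}$, and both inequalities in (8) are equalities at $\alpha=0$.

(iii) If the density $p$ is log-concave, then $p\circ Q$ is concave, because its derivative is $(\ln p)'\circ Q$. Hence $Q'=1/(p\circ Q)$ is convex, and so is $\gamma(\alpha)=\int_0^qk_0(r)Q'(\alpha+r)\,dr$. Symmetry gives $\gamma(0)=\gamma(1-q)$, so $\gamma$ is largest at $0$. □

For a normal benchmark, part (iii) and an integration by parts give
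$$V(Y,\beta)=\sigma\Big(\frac{\Phi(\sqrt2\,z)}{q\sqrt\pi}-\Phi'(z)\Big),\qquad z=\Phi^{-1}(q),$$
where $\Phi$ is the standard normal distribution function. At the levels $0.9$, $0.8$ and $0.7$ used in [18], this is about $0.022\sigma$, $0.050\sigma$ and $0.083\sigma$.

The next consequence of (7) is needed in Section 4.2.

**Lemma 3.3.** *If $Y\in[0,1]$, then $H_X(q)\ge-q$, and $C(X,\cdot)$ is $1$-Lipschitz on $(0,1]$.*

**Proof.** By (7), $h_X(Q(u))\ge h_X(\eta_0)-q$ on an interval of length $q$. Hence $H_X(q)\ge\operatorname{viol}(X)-q\ge-q$. By (1), the derivative of $C(X,\cdot)$ is $(H_X(q)-C(X,q))/q$ almost everywhere. It lies in $[-1,0]$, because $H_X(q)\le C(X,q)\le\operatorname{viol}(X)$. □

## 4. Dependence of the portfolio on the probability level.

### 4.1. The exact solution path.

A *max-affine circuit* has a scalar input $t\ge0$ and gates $u_1,\dots,u_m$. The gate $u_i$ is the maximum of $0$ and finitely many affine *forms* in $t,u_1,\dots,u_{i-1}$. Its value at input $t$ is written $u_i(t)$. ReLU networks are a special case.

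**Theorem 4.1.** *Consider a max-affine circuit with $m$ gates and $k$ forms in total. Put $P=k+m+1$, and let $y_1<\dots<y_N$ be any benchmark returns with $N\ge2P+2$. There are a number $S>0$ and a market with $2m+3$ assets, one of them the benchmark, in which (2) has a unique solution $x(\beta)$ for every $\beta\in[0,1)$. A fixed set of $m+1$ coordinates of $Sx(\beta)$ equals*
$$\theta(\beta),\ u_1(\theta(\beta)),\ \dots,\ u_m(\theta(\beta)).$$
*All asset returns may be taken arbitrarily close to the benchmark returns.*

**Proof.** Let the integer $W\ge1$ bound the absolute values of all coefficients of variables in the forms, and put $K=8W+1$. Let $S$ be an integer with $S\ge t+2\sum_iu_i(t)$ for $0\le t\le N$.

The assets are the benchmark, one slack asset, and $2m+1$ assets whose weights, multiplied by $S$, are denoted by $t,u_1,\dots,u_m,s_1,\dots,s_m$. Put $s_{m+1}=0$. On the face of $X_0$ where the benchmark has weight zero, set
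$$b=1,\qquad f=S+1+t-s_1,$$
and let the $P$ functions $\ell_p$ be
$$t,\qquad \phi-u_i\ \ (\phi\text{ a form of gate }i),\qquad u_i+s_{i+1}-Ks_i\ \ (1\le i\le m).$$
Extend these functions linearly, with value zero at the benchmark, and apply Lemma 2.1 with any small $\rho$.

Fix $\theta=\theta(\beta)$. The candidate solution on this face is
$$t^*=\theta,\qquad u_i^*=u_i(\theta),\qquad s_i^*=(u_i^*+s_{i+1}^*)/K .$$
Its coordinates sum to at most $S$, and it is feasible in (4). The constraint of (4) is homogeneous and $f\ge1$ on the face. Thus every optimal portfolio gives the benchmark weight zero.

Consider any feasible point of the face, and put $\tau=\theta-t$ and $e_i=u_i-u_i^*$. The positive parts of the functions $\ell_p$ other than $t$ sum to at most $\tau$. In particular $\tau\ge0$. Also, $u_i$ is at least its gate function, evaluated at $(t,u_1,\dots,u_{i-1})$, minus $\tau$. Therefore
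$$(-e_i)_+\le(W+1)\tau+W\sum_{j<i}|e_j| .$$
Using $e_i=|e_i|-2(-e_i)_+$ and $\sum_{i>j}K^{-i}\le K^{-j}/(8W)$, we obtain
$$\sum_iK^{-i}e_i\ge\frac34\sum_iK^{-i}|e_i|-\frac\tau2 .$$
Next, telescoping gives
$$\sum_iK^{-i}u_i-s_1=\sum_iK^{-i}(u_i+s_{i+1}-Ks_i)\le\frac\tau K\le\frac\tau9,$$
whereas $s_1^*=\sum_iK^{-i}u_i^*$. Combining these estimates,
$$(t-s_1)-(t^*-s_1^*)\le-\frac7{18}\tau-\frac34\sum_iK^{-i}|e_i| .$$

The candidate is therefore optimal, and any optimal point has $\tau=0$, $u=u^*$ and $s_1=s_1^*$. For such a point, $K(s_i-s_i^*)\ge s_{i+1}-s_{i+1}^*$ for all $i$. Starting from $i=m$ gives $s\ge s^*$, and starting from $i=1$ gives $s\le s^*$. The solution is unique. □

**Corollary 4.2.** *For each window there is a constant $c$ with the following property. Given integers $d\ge1$ and $D\ge2$, and any $N\ge c\,dD$ distinct benchmark returns, there is a market with $6d+7$ assets whose solutions are unique and, on the window, cannot be covered by fewer than $D^d$ line segments.*

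*In every market, the solutions at levels where the solution is unique can be covered by $(n+N)^{O(n)}$ segments.*

**Proof.** On $[0,1]$, let
$$\operatorname{saw}_D(\tau)=\operatorname{dist}(D\tau,2\mathbb Z)=D\tau-2\sum_{i\text{ odd}}(D\tau-i)_++2\sum_{i\text{ even}}(D\tau-i)_+,$$
where $1\le i<D$. Each sum is the maximum of $0$ and the partial sums of its terms $D\tau-i$. Thus $\operatorname{saw}_D$ takes three gates and $D$ forms. Two more gates provide
$$\tau_0=(t-t_0)_+-(t-t_0-1)_+\in[0,1]. \tag{9}$$
Put $\tau_i=\operatorname{saw}_D(\tau_{i-1})$ for $1\le i\le d$, so that $\tau_d=\operatorname{saw}_{D^d}(\tau_0)$.

This circuit has $m=3d+2$ and $P\le5dD$, so (6) holds for a suitable $c$. By Theorem 4.1, a linear image of the path on the window is the graph of $\operatorname{saw}_{D^d}$. That graph has $D^d$ pieces on distinct lines.

For the upper bound, cut $X_0$ by the at most $N^2$ hyperplanes $x^T\xi_i=y_j$. On each cell all $h_x(y_j)$ are affine in $x$. Cut each cell again by the at most $N^2$ hyperplanes on which two of them agree. On each resulting polytope, $C(\cdot,q)$ is affine for every $q$. A unique solution is a vertex of the intersection of such a polytope with a half-space, so it lies on an edge of the polytope. There are $(n+N)^{O(n)}$ such edges. □

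In particular, for large $n=6d+7$ and $N\ge n^2$, the worst-case number of segments is $N^{\Theta(n)}$.

**Theorem 4.3.** *Fix a window. The following questions are NP-hard, even for markets with polynomially bounded integer returns, distinct benchmark returns and a unique solution $x(\beta)$ at every level.*

*(a) Given one test return vector, does $x(\beta)$ earn more on it than the SSD portfolio for some $\beta$ in the window?*

*(b) Given a rational number, is the in-sample variance of $x(\beta)$ below it for some $\beta$ in the window?*

**Proof.** Take a 3-SAT formula in $d$ variables. Starting from (9), define for $0\le i\le d$
$$p_i=(3\tau_i-1)_+-(3\tau_i-2)_+\in[0,1],\qquad\tau_{i+1}=3\tau_i-2p_i=\operatorname{saw}_3(\tau_i).$$
The map $\operatorname{saw}_3$ sends both $[0,1/3]$, where $p_i=0$, and $[2/3,1]$, where $p_i=1$, onto $[0,1]$. Hence every binary vector occurs as $(p_0,\dots,p_d)$ for some $t\in[t_0,t_0+1]$.

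Give the two literals of variable $i$ the values $p_i$ and $1-p_i$. For each clause $r$, let the gate $c_r$ be the maximum of $0$ and the numbers $2\lambda-1$, where $\lambda$ runs over the values of its literals. Add the gates
$$e=\max\{0,\max_r(1-c_r)\},\qquad o=(p_0-e)_+ .$$
If the formula is satisfiable, then $o(t)=1$ for some $t\in[t_0,t_0+1]$. Conversely, if $o(t)>0$ for some $t$, every clause has a literal of value above $1/2$, and rounding gives a satisfying assignment. In all cases $o(0)=0$.

Apply Theorem 4.1 with $N=O(P)$ satisfying (6). The forms have integer coefficients, and $W$, $S$ and $t_0$ are polynomially bounded. We may take $\rho=1$ and $y_j=\Gamma j$ for a polynomially bounded integer $\Gamma$. All returns are then polynomially bounded integers.

For (a), let the test return be $1$ for the asset of gate $o$ and $0$ for the other assets. Then $x(\beta)$ earns $o(\theta(\beta))/S$, while the SSD portfolio, for which $\theta=0$, earns $0$.

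For (b), reserve one more function $\ell_P$ in Lemma 2.1 and take $N$ odd. Put $z_j=x^T\xi_j-y_j$. By (3),
$$\sum_j\Big(j-\frac{N+1}2\Big)z_j=\sum_{j<N}w_j(x)-\frac{N-1}2\,w_N(x).$$
Choose $\ell_P$ so that the right side equals a constant minus the coordinate $o$ on the face used in Theorem 4.1. Choose the constant to be a polynomially bounded integer for which $\ell_P\le0$ on that face. The added function then contributes nothing to (4).

Let $Z$ be a polynomially bounded integer with $|z_j|\le Z$ for all $x$ and $j$. It can be chosen independently of $\Gamma$, and we take $\Gamma=NZ^2+1$. For a constant $c_0$ computable in polynomial time,
$$N\operatorname{Var}\big(x(\beta)^T\xi\big)=c_0-2\Gamma\,o(\theta(\beta))+N\operatorname{Var}(z),\qquad0\le N\operatorname{Var}(z)<\Gamma .$$
The variance falls below $(c_0-\Gamma)/N$ somewhere on the window exactly when the formula is satisfiable. □

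### 4.2. The approximate solution path.

Theorem 4.3 concerns exact solutions, while the cutting plane method of [18] stops at a positive constraint tolerance. Call $x\in X_0$ an *$(\varepsilon,\delta)$-solution at $q$* if
$$\mu(x)\ge v(q)-\varepsilon,\qquad C(x,q)\le\delta .$$
For $0<\varepsilon\le1/2$ and $0<\delta\le\varepsilon$, put
$$\kappa(\varepsilon,\delta)=\min\Big\{\frac1\varepsilon,\ \sqrt{\frac{\ln(2\varepsilon/\delta)}{\varepsilon}}\Big\},\qquad\kappa(\varepsilon,0)=\frac1\varepsilon .$$

**Theorem 4.4.** *Let $0<\varepsilon\le1/2$ and $0\le\delta\le\varepsilon$.*

*(i) In every market with returns in $[0,1]$, there are $O(\kappa(\varepsilon,\delta))$ solutions of (2), at suitable levels, such that for every $q\in(0,1]$ a convex combination of at most two of them is an $(\varepsilon,\delta)$-solution. The implied constant is absolute.*

*(ii) For every window there is a market with returns in $[0,1]$ with the following property. Any set of portfolios whose convex hull contains an $(\varepsilon,\delta)$-solution at each level of the window has $\Omega(\kappa(\varepsilon,\delta))$ members. The implied constant and the number of scenarios depend only on the window.*

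**Proof of (i).** *Step 1: the bound $1+1/\varepsilon$.* For each multiple $c$ of $\varepsilon$ in $[0,v(1)]$, compactness gives a least $q\in[1/N,1]$ with $v(q)\ge c$. Keep a solution at that level. At an arbitrary $q$, the solution kept for $c=\varepsilon\lfloor v(q)/\varepsilon\rfloor$ is an $(\varepsilon,0)$-solution.

It remains to prove the other bound in $\kappa$ when $\delta>0$. Put $\delta'=\delta/2$.

*Step 2: a three-point inequality.* For each $q$, choose a solution $x_q$ and put $a(q)=-H_{x_q}(q)$. Feasibility and Lemma 3.3 give $0\le a(q)\le q$. By (1), $\mathbb E(h_{x_q}(Y)+a(q))_+\le q\,a(q)$. Using $\zeta=-a(q)$ at another level $p$ gives
$$p\,C(x_q,p)\le a(q)(q-p).$$
For $q<p<r$, write
$$A=a(q)(p-q),\quad B=a(r)(r-p),\quad U=v(p)-v(q),\quad U'=v(r)-v(p).$$
By convexity, the mixture $x=(1-\omega)x_q+\omega x_r$ satisfies
$$p\,C(x,p)\le\omega(A+B)-A,\qquad\mu(x)=v(q)+\omega(U+U'). \tag{10}$$
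If $A+B>0$, the choice $\omega=A/(A+B)$ is feasible at $p$, so its mean is at most $v(p)$. Hence
$$AU'\le BU, \tag{11}$$
which is also true if $A=B=0$. When the three values of $a$ are positive, (11) reads
$$g(p,r)\le g(q,p),\qquad\text{where }\ g(q,r)=\frac{v(r)-v(q)}{(r-q)\,a(q)\,a(r)}. \tag{12}$$

Call $(q,p,r)$ *bad* if no mixture of $x_q$ and $x_r$ is an $(\varepsilon,\delta')$-solution at $p$. For a bad triple, the choices $\omega=0$ and $\omega=1$ in (10) show that $U>\varepsilon$ and $B>\delta'p$. The choice $\omega=(A+\delta'p)/(A+B)$ then shows that
$$(A+\delta'p)(U+U')<(U-\varepsilon)(A+B).$$
Dividing by $BU$ and dropping nonnegative terms yields
$$\frac{AU'}{BU}<1-\frac\varepsilon U-\frac{\delta'p}{B}. \tag{13}$$

*Step 3: selection of the levels.* Let $T=\lceil1/\delta'\rceil$. By Lemma 3.3, an $(\varepsilon,\delta')$-solution at $j/T$ is an $(\varepsilon,\delta)$-solution throughout $((j-1)/T,j/T]$. It suffices to serve this grid.

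Put $r_0=1/T$. Given $r_{l-1}$, let $r_l$ be the least grid point such that $(r_{l-1},p_l,r_l)$ is bad for some grid point $p_l$. Stop at $r_M$ when there is none. Keep the solutions at $r_0,\dots,r_M$, at the grid predecessors of $r_1,\dots,r_M$, and at $1$. Every other grid point is the middle of a triple that is not bad and whose ends are kept. So $2M+2$ solutions suffice, and we may assume $M\ge4$.

Write $a_l=a(r_l)$, $\Delta r_l=r_l-r_{l-1}$ and $\Delta v_l=v(r_l)-v(r_{l-1})$. For $l\ge1$, badness gives $\Delta v_l>\varepsilon$ and $a_l>\delta'/T$. By (12), the numbers $g_l=g(r_{l-1},r_l)$ satisfy
$$T^3/\delta'^2\ge g_2\ge g_3\ge\dots\ge g_M\ge\varepsilon .$$
Put $\Lambda=\ln(T^3/(\delta'^2\varepsilon))=O(\ln(1/\delta))$.

Let $3\le l\le M-1$. Applying (11) to $(r_{l-2},r_{l-1},p_l)$ shows that $a(p_l)>0$. By (12),
$$\frac{g_{l+1}}{g_{l-1}}\le\frac{g(p_l,r_l)}{g(r_{l-1},p_l)},$$
and the right side is the ratio in (13) for the $l$-th bad triple. Consequently
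$$d_l:=\ln\frac{g_{l-1}}{g_{l+1}}>\frac{\varepsilon}{\Delta v_l}+\frac{\delta'r_{l-1}}{a_l\,\Delta r_l}.$$
For every $J\subset\{3,\dots,M-1\}$, the Cauchy–Schwarz inequality now gives
$$|J|^2\le\Big(\sum_{l\in J}d_l\Big)\min\Big\{\frac1\varepsilon\sum_{l\in J}\Delta v_l,\ \frac1{\delta'}\sum_{l\in J}\frac{a_l\,\Delta r_l}{r_{l-1}}\Big\}. \tag{14}$$
Since $\sum d_l\le2\Lambda$ and $\sum\Delta v_l\le1$, we get $(M-3)^2\le2\Lambda/\varepsilon$. This proves (i) when $\delta\le\varepsilon^2$, because then $\ln(1/\delta)\le2\ln(\varepsilon/\delta)$.

*Step 4: the case $\varepsilon^2<\delta\le\varepsilon$.* Here $\Lambda^2=O(\varepsilon^{-1/2})$. For $s\in\mathbb Z$, let $J_s$ consist of the indices $3\le l\le M-1$ with $g_{l-1},g_{l+1}\in[2^s,2^{s+1})$. Each $J_s$ is a block of consecutive integers, and $\sum_{J_s}d_l\le2\ln2$. There are $O(\Lambda)$ nonempty blocks and $O(\Lambda)$ indices in no block. Put $s_0=\lceil4\log_2(\varepsilon/\delta)\rceil$.

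For $s<0$, we have $\Delta v_l\le2^{s+1}\Delta r_l$ on $J_s$. By (14), $|J_s|=O(2^{s/2}\varepsilon^{-1/2})$, and these bounds sum to $O(\varepsilon^{-1/2})$.

By (14) again, the union of the blocks with $0\le s\le s_0$ has $O(\sqrt{(s_0+1)/\varepsilon})$ members.

Finally, let $s>s_0$ and $J_s=\{i+1,\dots,k\}$. By (12), $g$ lies between $g_{k+1}$ and $g_i$, and hence in $[2^s,2^{s+1})$, on every pair from $r_i,\dots,r_k$. For $i<j<k$, additivity of the increments of $v$ gives
$$g(r_i,r_k)\frac{r_k-r_i}{a_j}=g(r_i,r_j)\frac{r_j-r_i}{a_k}+g(r_j,r_k)\frac{r_k-r_j}{a_i}.$$
Thus $1/a_j$ is within a factor $2$ of $\varphi(r_j)$, where $\varphi$ is the affine function with $\varphi(r_i)=1/a_i$ and $\varphi(r_k)=1/a_k$.

If $a_l>8a_{l-1}$, then $\varphi(r_{l-1})>2\varphi(r_l)$. On $[r_i,r_k]$ the function $\varphi$ is monotone with values in $[1,T/\delta']$, so this happens $O(\Lambda)$ times in $J_s$. The inequality $r_l>2r_{l-1}$ also holds only $O(\Lambda)$ times. For all remaining $l\in J_s$, the bound $a_l\le r_l$ gives
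$$\frac{a_l\,\Delta r_l}{r_{l-1}}\le2\,(a_l^2\Delta r_l)^{1/4}\big(r_l^{-2/3}\Delta r_l\big)^{3/4},\qquad a_l^2\Delta r_l\le8\cdot2^{-s}\Delta v_l .$$
Since $\sum r_l^{-2/3}\Delta r_l\le\int_0^1r^{-2/3}dr=3$, Hölder's inequality bounds the sum of $a_l\Delta r_l/r_{l-1}$ over these $l$ by $O(2^{-s/4})$. By (14),
$$|J_s|=O(2^{-s/8}\delta^{-1/2}+\Lambda).$$
Summing over the nonempty blocks with $s>s_0$ gives $O(\varepsilon^{-1/2}+\Lambda^2)$. Altogether $M=O(\sqrt{\ln(2\varepsilon/\delta)/\varepsilon})$. □

**Proof of (ii).** Take $P=1$ and fix $N$ satisfying (6), with the corresponding $t_0$. Put
$$y_j=\frac j{N+1},\qquad\rho=\frac1{2N(N+1)},\qquad c_1=\frac{N^2}\rho .$$
Let $M$ be the largest nonnegative integer such that $\lambda=13c_1\varepsilon M$ satisfies
$$\lambda\le1,\qquad\delta e^{\lambda M}\le2\varepsilon .$$
Then $M+1=\Omega(\kappa(\varepsilon,\delta))$. At least one portfolio is always needed, so assume $M\ge1$.

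Apply Lemma 2.1 to the benchmark and $M$ further assets. At asset $i$, let $b$, $\ell_1$ and $f$ take the values
$$b_i=e^{\lambda(i-M)},\qquad\theta_ib_i,\qquad f_i=1+\frac iM,\qquad\text{where }\ \theta_i=t_0+\frac iM .$$
All $|w_j|$ are at most $N$, so $\rho$ is admissible and all returns lie in $[0,1]$.

Let $x$ be an $(\varepsilon,\delta)$-solution at the level of the window where $\theta(\beta)=\theta_j$. Asset $j$ is feasible at that level, so $f(x)\ge f_j-c_1\varepsilon$. By (5), $\ell_1(x)-\theta_jb(x)\le c_1\delta$. The linear function $F=f-(\ell_1-\theta_jb)/b_j$ therefore satisfies
$$F(x)\ge f_j-c_1\varepsilon-c_1\delta e^{\lambda M}\ge f_j-3c_1\varepsilon .$$
At asset $j$, $F$ equals $f_j$. At asset $i\ne j$, it equals
$$f_j-\frac{(i-j)(e^{\lambda(i-j)}-1)}M\le f_j-\frac{1-e^{-\lambda}}M\le f_j-\frac\lambda{2M}.$$
The last bound also holds at the benchmark, where $F=0$. Hence the weight $x_j$ of asset $j$ satisfies
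$$1-x_j\le\frac{6c_1\varepsilon M}\lambda=\frac6{13}<\frac12 .$$
A set whose convex hull contains $x$ must contain a portfolio with more than half its weight in asset $j$. No portfolio has this property for two assets, so the set has at least $M$ members. □

## 5. Conclusions.

The probability level in the CVaR-SSD relaxation controls the violation of dominance through the benchmark alone. The sharp order is $1-\beta$ for a given range and $\sqrt{1-\beta}$ for a given variance. The optimal portfolio, however, can depend on the level through an arbitrary max-affine circuit, and selecting the best exact solution is strongly NP-hard. With returns in $[0,1]$ and tolerances $\delta\le\varepsilon\le1/2$, mixtures of $\Theta(\kappa(\varepsilon,\delta))$ portfolios are sufficient to serve all levels and, in the worst case, necessary.

The lower bounds are worst-case statements and make no claim about typical market data. When $\gamma$ is not largest at $0$, Theorem 3.1 brackets the worst violation without determining it.
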